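# Recovering Each Client's Local Steps from One Federated Average of Wide Residual Networks, Despite Secret Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) is often expected to resist gradient inversion when clients take several local steps, reveal only the average of their models, and hide their learning rates, as in the learning rate perturbation (LRP) defense of Wan et al. We prove that for wide residual networks this average can be taken apart exactly.

We consider fully connected residual networks with at least five blocks, no normalization layers, and an analytic non-polynomial activation such as GELU or tanh. Clients hold disjoint sets of distinct inputs, and each takes at least two steps of plain SGD. The width is at least $3N+4$, where $N$ counts the examples processed in the round, with repetitions. For every choice of positive learning rates and almost every global model, a passive observer of two consecutive global models recovers the inner weight matrices of every client after every local step, up to renaming the clients. The attack takes polynomial time in exact arithmetic.

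If the batch size $B$ is one, or the activation is tanh or the logistic sigmoid and the width is also at least $B(B+1)(B+2)/2$, the attack recovers the full local models and every input, label and learning rate. For $B=1$ and high-dimensional inputs, the width needed for input recovery is optimal up to a factor of about three. We also cover ReLU networks under explicit conditions on their activation patterns.

## 1. Introduction

In federated learning (FL) [14], clients train a shared model on their own data and a server averages the results. Gradient inversion attacks [8, 24] reconstruct that data from what the clients send. These attacks are best understood when the attacker sees the gradient of one batch from one client.

Three measures take the attacker away from that situation. Several local steps mix gradients evaluated at models that the attacker never sees. Secure aggregation [2] reveals only the sum of the clients' updates. Learning rate perturbation (LRP), proposed by Wan et al. [20], gives each local step a secret random learning rate. Wan et al. report that LRP defeats several existing attacks at little cost in accuracy. They also argue that removing it requires guessing one rate per step, which becomes expensive when there are many steps.

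**Scope of previous guarantees.** The reconstruction theorems that we know concern one gradient or one training run, and they do not assign examples to owners. The attacks that isolate an individual update from an aggregate tamper with the protocol or combine many rounds with side information (Section 2). This leaves a basic question: *does one honestly computed average hide what each client did?*

For wide residual networks we show that it does not, and that the local steps themselves cause the leak. An example's forward pass is affected by the earlier steps of its own client and by no other step of the round. The skip connections let an observer extract this pattern of influence by linear algebra, in an unknown basis. The pattern is block diagonal across clients and triangular in time. Its blocks identify the clients, and its triangular structure orders their steps. The learning rates are never guessed.

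Our contributions are as follows. All algorithms are analyzed in exact arithmetic.

- *Exact separation of an aggregate.* Consider a fully connected residual network with at least five blocks, an analytic non-polynomial activation and width at least $3N+4$. Let clients with disjoint data take at least two SGD steps each. For almost every global model, one aggregate yields each client's trajectory in all but the four outermost weight matrices (Theorem 1). The learning rates may be arbitrarily large, examples may recur over local epochs, and $N$ may exceed the input dimension.
- *Exact reconstruction with attribution.* For batch size one, or for tanh and sigmoid networks whose width is also of order $B^3$, we recover every input, label and secret rate, grouped by client and step (Theorem 2). Under LRP and a continuous random initialization, this succeeds almost surely in every round (Corollary 3).
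- *Range and limits.* The attack extends to ReLU under conditions on the activation patterns (Theorem 4). When the width is below $N$ and the input dimension is large, almost no tuple of inputs is determined by the aggregate (Proposition 5).

## 2. Related Work

### 2.1. Gradient Inversion Attacks in FL

Gradient matching was introduced by Zhu et al. [24] and strengthened by Geiping et al. [8]. Its extensions to multi-step updates [5, 9] are optimization procedures without exact recovery guarantees. Kariyappa et al. [10] separate the inputs of an aggregated gradient by independent component analysis.

Wang, Lee and Lei [21] prove approximate recovery of linearly independent inputs from one gradient. SPEAR [4] recovers a batch exactly, in time exponential in its size, and SPEAR++ [1] accelerates it by dictionary learning. Both have been tested on multi-step updates, and both need the number of examples to be at most the input dimension of the attacked layer. They are the closest predecessors of our attack. We share their starting point: a low-rank update reveals its factors up to an invertible matrix. Shariati and Alambardar Meybodi [17] give exact peeling attacks on a single gradient round.

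A separate line of work reconstructs data from one trained model. It gives guarantees at infinite width [12], from optimality conditions of networks with polynomial activations [18], and at finite width for an optimization-based method [19].

### 2.2. Privacy Preservation in FL

Elkordy et al. [7] bound the information leaked through secure aggregation of single-step gradients, under distributional assumptions. Pasquini et al. [16] isolate a client's update by sending inconsistent models. Lam et al. [11] use many rounds together with information about client participation. Our observer changes nothing and sees one round.

Several of our tools are borrowed. Writing trained weights as initial weights plus outer products of past signals is standard; see [23]. Splitting a family of forms through its self-adjoint maps, or through a random element of a commutant, appears in [13, 22]. Our procedures for splitting one batch follow the decoupling of polynomial maps [6] and linearization followed by simultaneous diagonalization [3]. The new elements are the client-block structure that an aggregate exposes and the proof that it identifies the clients.

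## 3. Preliminaries

### 3.1. Federated Averaging with Secret Learning Rates

Inputs lie in $\mathbb R^d$ and labels in $\{1,\dots,q\}$, with $q\ge2$. A bar appends the entry $1$ to a vector, or a row of ones to a matrix. A circle, as in $W^\circ$, deletes the last column. The network has width $m$, $L$ blocks and parameters $\theta=(P,W_1,V_1,\dots,W_L,V_L,O)$:

$$
u_0=P\bar x,\qquad z_l=W_l\bar u_{l-1},\qquad h_l=\sigma(z_l),\qquad u_l=u_{l-1}+V_lh_l. \tag{1}
$$

All these vectors lie in $\mathbb R^m$. We call $u_l$ the *stream*. The logits are $O\bar u_L$, and the loss is cross-entropy.

In one round, $K$ clients start from $\theta$. Client $k$ takes $E_k$ steps on batches of size $B$. A *visit* is one use of one example, so there are $N=B\sum_kE_k$ visits. We write $r\prec s$ when visits $r$ and $s$ belong to the same client and $r$ occurs in an earlier step.

Batch $\beta$ has a learning rate $\eta_\beta$. A superscript $\beta$ marks the local weights just before its step. LRP draws the rates independently from uniform distributions on intervals $(0,2\tilde\eta_k)$, whose endpoints may also be secret.

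For a visit in batch $\beta$, backpropagation at the local weights computes

$$
\rho=\tfrac{\eta_\beta}{B}\big(\mathrm{softmax}(O\bar u_L)-e_y\big),\quad
\delta_L=O^{\circ\top}\rho,\quad
g_l=V_l^\top\delta_l,\quad
c_l=\sigma'(z_l)\odot g_l,\quad
\delta_{l-1}=\delta_l+W_l^{\circ\top}c_l. \tag{2}
$$

The step subtracts the batch sums of $\delta_0\bar x^\top$, $c_l\bar u_{l-1}^\top$, $\delta_lh_l^\top$ and $\rho\bar u_L^\top$ from $P$, $W_l$, $V_l$ and $O$, respectively. The next global model $\theta^+$ is the mean of the $K$ final local models, as in Algorithm 1 of [20].

Collect the vectors $x,u_l,z_l,h_l,\rho,\delta_l,g_l,c_l$ of all $N$ visits as the columns of matrices $X,U_l,Z_l,H_l,R,D_l,G_l,C_l$. The aggregate $\Delta=K(\theta-\theta^+)$ has components

$$
\Delta[P]=D_0\bar X^\top,\qquad
\Delta[W_l]=C_l\bar U_{l-1}^\top,\qquad
\Delta[V_l]=D_lH_l^\top,\qquad
\Delta[O]=R\bar U_L^\top. \tag{3}
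$$

### 3.2. The Attacker

The attacker knows the architecture, $K$, $\theta$ and $\theta^+$. It could be the server under secure aggregation, or anyone who receives both global models. It is given no learning rate, label, step count or prior on the data.

We count exact arithmetic operations, eigendecompositions, and evaluations of $\sigma$, $\sigma'$ and $\exp$. Recovery is always up to renaming the clients and reordering the examples within a batch, since neither change affects $\theta^+$.

## 4. Separating an Aggregate with Secret Learning Rates

### 4.1. The Trace Left by Local Steps

Visit $s$ uses the local matrix $V_l-\sum_{r\prec s}\delta_{l,r}h_{l,r}^\top$, where $V_l$ is the known global matrix. Substituting into (1) gives the exact identity

$$
U_l=U_{l-1}+V_lH_l-D_l\Gamma_l,\qquad
(\Gamma_l)_{rs}=\begin{cases}\langle h_{l,r},h_{l,s}\rangle,& r\prec s,\\ 0,&\text{otherwise.}\end{cases} \tag{4}
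$$

When the factors in (3) have full rank, the attacker knows the column spaces of $U_l$, $U_{l-1}$, $H_l$ and $D_l$. The three terms on the right of (4) then lie in three known $N$-dimensional spaces. Width $3N$ leaves room for these spaces to be independent. In that case (4) reveals $S^\top\Gamma_lS$ for an unknown invertible matrix $S$.

Consecutive blocks share a stream, so the same $S$ can be used in several blocks. Every $\Gamma_l$ is block diagonal with one block per client. We will show that three of these matrices have no other common block decomposition.

### 4.2. Recovery Analysis

**Assumption 1.** *The network has $L\ge5$ blocks and width $m\ge3N+4$.*

**Assumption 2.** *Every client takes at least two steps, and every learning rate is positive.*

**Assumption 3.** *The activation $\sigma$ is real-analytic on $\mathbb R$ and is not a polynomial.*

**Assumption 4.** *Any two visits with the same input belong to the same client, lie in different batches and have the same label.*

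Assumption 3 covers GELU, SiLU, softplus, tanh and the logistic sigmoid. Assumption 4 permits any number of local epochs. It imposes no separation, independence or distribution on the inputs.

**Theorem 1.** *Fix any data, batches and learning rates such that Assumptions 1 to 4 hold. For every $\theta$ outside a set of Lebesgue measure zero, Algorithm 1 returns, for each client, its number of steps and its matrices*

$$V_1,\dots,V_{L-1},\qquad W_2,\dots,W_L$$

*after each local step. It succeeds with probability one over its own random choices and uses polynomially many operations in $m,d,q,L$.*

**Theorem 2.** *In the setting of Theorem 1, suppose in addition that either*

1. *$B=1$, or*
2. *$\sigma$ is tanh or the logistic sigmoid, and $m\ge B(B+1)(B+2)/2$.*

*Then, with the same guarantees, Algorithm 1 returns the full local model, inputs, labels and learning rate of every step of every client.*

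The exceptional set depends on the data and the rates. There are only countably many rational schedules, so for given data one null set serves for all of them. Choosing rational rates after seeing $\theta$ therefore does not help the clients.

**Corollary 3.** *Run federated averaging with LRP on fixed datasets, from an initial model whose distribution has a density. Select the clients and batches independently of the model. Almost surely, in every round that meets the hypotheses of Theorem 1 or Theorem 2, the corresponding conclusion holds.*

The proofs are in the Appendix. Appendix A shows that the algorithm is correct under a list of rank conditions. Appendix B shows that these conditions hold for almost every $\theta$, whatever the rates are.

### 4.3. Attack Algorithm

The algorithm stores the signals in an unknown basis. Hatted forward matrices equal $U_lS$, $Z_lS$ and $H_lS$. Hatted backward matrices equal $D_lS^{-\top}$, $G_lS^{-\top}$ and $C_lS^{-\top}$. Successive changes of basis make $S$ block diagonal by client, then block diagonal by batch, and finally the identity.

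---

**Algorithm 1.** Separation of one federated average.

**Input:** $\theta$, $\theta^+$ and $K$. Set $\Delta=K(\theta-\theta^+)$.

1. *Align three blocks.* Take a basis of the row space of $\Delta[W_5]$ as the columns of a matrix. Call its last row $a^\top$ and the remaining rows $\hat U_4$. For $l=4,3,2$, solve
$$\hat U_l=\hat U_{l-1}+V_l\hat H_l-Y_l,$$
with the columns of $\hat U_{l-1},\hat H_l,Y_l$ in the column spaces of $U_{l-1},H_l,D_l$, read from (3). Then solve $\Delta[V_l]=\hat D_l\hat H_l^\top$ and $Y_l=\hat D_lF_l$.
2. *Separate the clients.* Draw a random solution $T$ of the linear equations $T^\top F_l=F_lT$, $l=2,3,4$. Change to a basis adapted to the eigenspaces of $T$.
3. *Order the steps.* Within each client's block, set $Q=\hat H_2^\top\hat H_2-F_2-F_2^\top$ and $J=Q^{-1}F_2$. Assign to step $t=0,1,\dots$ the $Q$-orthogonal complement of $\ker J^t$ in $\ker J^{t+1}$.
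4. *Propagate through the network.* Use (1)–(3), batch by batch, to obtain the inner local weights.
5. *Split each batch* (for Theorem 2). Rescale using $a$ if $B=1$. Otherwise use the interpolation in Appendix A.
6. *Read off the data* (for Theorem 2). Complete the outer blocks, and solve (3) for $X$ and $R$.

---

Random elements of a linear space are drawn from a nondegenerate Gaussian distribution on that space.

## 5. Further Results

### 5.1. ReLU Results

Steps 1 to 4 never evaluate the activation. For ReLU, however, large steps can switch off every unit, so a condition on the run is needed. Let $\Lambda_l\in\{0,1\}^{m\times N}$ record which units of block $l$ have positive preactivation on each visit, and take $\sigma'(0)=0$.

**Theorem 4.** *Let $\sigma$ be ReLU, and fix data, batches and rates satisfying Assumptions 1 and 2. For almost every $\theta$, the conclusion of Theorem 1 holds whenever:*

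- *(a) $\Lambda_1$ and $\Lambda_L$ have rank $N$;*
- *(b) in each of blocks $2,\dots,5$, any two visits share at least $N$ active units.*

*With a modified Step 5, the conclusion of Theorem 2 holds if also:*

- *(c) for any distinct visits $r,s$ in one batch, at least $B^2$ units of block $2$ are active on $r$ and inactive on $s$.*

### 5.2. Width Results

**Proposition 5.** *Let $\sigma$ be real-analytic, $m<N$ and $d>m+Lm(2m+1)+q(m+1)$. Fix $\theta$, the labels, the batch structure and the rates. Then almost every tuple of $N$ inputs lies on a nonconstant curve of tuples that all produce the same aggregate.*

Thus for $B=1$ and large $d$, the smallest width that permits exact input recovery lies between $N$ and $3N+4$. The lower bound holds even if the attacker is told the rates. Keeping them secret can therefore raise the required width by at most a factor of about three.

### 5.3. Precision Results

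**Proposition 6.** *In the setting of Theorem 1 or 2, let $\theta$ lie outside the exceptional set, and give the attacker $B$ and the step counts. Algorithm 1 can be implemented so that every sufficiently small error $\varepsilon$ in $\Delta$ causes an error $O(\|\varepsilon\|)$ in its numerical outputs. The threshold and the implied constant depend on the instance and on the algorithm's random choices.*

## 6. Discussion

Local steps create information that a one-step aggregate lacks. Suppose all clients take one step with a common rate and $B\ge2$. Exchanging two examples between clients leaves the aggregate unchanged, so ownership cannot be recovered. Under our assumptions, a second step is enough to separate the clients.

The attack does not break the cryptography of secure aggregation. It uses only the sum that the protocol is designed to reveal.

The theorems have three main restrictions.

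- The width must be about three times the number of visits in the whole round. Ten clients taking five steps on batches of eight require width $1204$. The experiments of Wan et al. use convolutional networks and far more visits, so they lie outside our theorems.
- Normalization, attention, momentum and weight decay are not covered.
- We do not bound the constant in Proposition 6. We therefore make no claim at a prescribed quantization level, or against noise calibrated for differential privacy. We report no experiments.

## 7. Conclusion and Future Work

For the wide residual networks studied here, one exact federated average reveals each client's inner local trajectory. Under the conditions of Theorem 2 it also reveals the data and the learning rates. In this setting the attack has polynomial cost however the secret rates are distributed. The main open problems are to bound its condition number and to extend it to normalized and convolutional architectures.

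## References

[1] A. Bakarsky, D. I. Dimitrov, M. Baader, and M. Vechev. SPEAR++: Scaling gradient inversion via sparsely-used dictionary learning. arXiv:2510.24200, 2025.

[2] K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. In *ACM CCS*, 2017.

[3] L. De Lathauwer. A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization. *SIAM J. Matrix Anal. Appl.*, 2006.

[4] D. I. Dimitrov, M. Baader, M. N. Müller, and M. Vechev. SPEAR: Exact gradient inversion of batches in federated learning. In *NeurIPS*, 2024.

[5] D. I. Dimitrov, M. Balunović, N. Konstantinov, and M. Vechev. Data leakage in federated averaging. *TMLR*, 2022.

[6] P. Dreesen, M. Ishteva, and J. Schoukens. Decoupling multivariate polynomials using first-order information and tensor decompositions. *SIAM J. Matrix Anal. Appl.*, 2015.

[7] A. R. Elkordy, J. Zhang, Y. H. Ezzeldin, K. Psounis, and S. Avestimehr. How much privacy does federated learning with secure aggregation guarantee? *PoPETs*, 2023.

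[8] J. Geiping, H. Bauermeister, H. Dröge, and M. Moeller. Inverting gradients: How easy is it to break privacy in federated learning? In *NeurIPS*, 2020.

[9] A. Ghosh and S. Bhattacharya. A path integral surrogate for multi-step gradient inversion in federated learning. arXiv:2610.03597, 2026.

[10] S. Kariyappa et al. Cocktail party attack: Breaking aggregation-based privacy in federated learning using independent component analysis. In *ICML*, 2023.

[11] M. Lam, G.-Y. Wei, D. Brooks, V. J. Reddi, and M. Mitzenmacher. Gradient disaggregation: Breaking privacy in federated learning by reconstructing the user participant matrix. In *ICML*, 2021.

[12] N. Loo, R. Hasani, M. Lechner, A. Amini, and D. Rus. Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. In *ICLR*, 2024.

[13] T. Maehara and K. Murota. Algorithm for error-controlled simultaneous block-diagonalization of matrices. *SIAM J. Matrix Anal. Appl.*, 2011.

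[14] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 2017.

[15] B. S. Mityagin. The zero set of a real analytic function. *Mathematical Notes*, 2020.

[16] D. Pasquini, D. Francati, and G. Ateniese. Eluding secure aggregation in federated learning via model inconsistency. In *ACM CCS*, 2022.

[17] S. Shariati and M. Alambardar Meybodi. Cascading gradient inversion via LT-code inspired peeling in federated learning. arXiv:2609.09659, 2026.

[18] Y. Shen, Z. Wang, J. Qian, and Q. Lei. Data reconstruction: Identifiability and optimization with sample splitting. arXiv:2602.08723, 2026.

[19] E. Tansley, R. Makhlouf, E. Massart, and C. Cartis. Efficient techniques for data reconstruction, with finite-width recovery guarantees. arXiv:2605.06519, 2026.

[20] G. Wan, H. Du, X. Yuan, J. Yang, M. Chen, and J. Xu. Enhancing privacy preservation in federated learning via learning rate perturbation. In *ICCV*, 2023.

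[21] Z. Wang, J. D. Lee, and Q. Lei. Reconstructing training data from model gradient, provably. In *AISTATS*, 2023.

[22] J. B. Wilson. Decomposing $p$-groups via Jordan algebras. *Journal of Algebra*, 2009.

[23] G. Yang and E. J. Hu. Tensor Programs IV: Feature learning in infinite-width neural networks. In *ICML*, 2021.

[24] L. Zhu, Z. Liu, and S. Han. Deep leakage from gradients. In *NeurIPS*, 2019.

## Appendix A. Correctness under Rank Conditions

Let $\Pi_k$ be the coordinate projection onto the visits of client $k$. Consider the following conditions on a round.

- **(R1)** The matrices $U_1,\dots,U_L$, $D_0,\dots,D_{L-1}$ and $C_2,\dots,C_5$ have rank $N$. For $l=2,3,4$, the matrix $[\,U_{l-1}\mid V_lH_l\mid D_l\,]$ has rank $3N$.
- **(R2)** Every $B\times B$ block of $\Gamma_2$ that joins consecutive batches of one client is invertible.
- **(R3)** Every solution of $T^\top\Gamma_l=\Gamma_lT$, $l=2,3,4$, is a linear combination of $\Pi_1,\dots,\Pi_K$.

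Each $\Pi_k$ solves the equations in (R3), because $\Gamma_l$ is block diagonal by client.

Let $\mathcal P$ be the space of polynomials in $(h,g)\in\mathbb R^B\times\mathbb R^B$ that have degree at most two in $h$ and are homogeneous of degree one in $g$. Its dimension is $B(B+1)(B+2)/2$. The last condition is used only in case 2 of Theorem 2.

- **(R4)** For each batch $\beta$, no nonzero element of $\mathcal P$ vanishes on all $m$ rows of $(H_{2,\beta},G_{2,\beta})$.

Here a subscript $\beta$ selects the columns of batch $\beta$. We now verify Algorithm 1 under these conditions.

**Step 1.** By (3) and (R1), the row space of $\Delta[W_{l+1}]$ is the column space of $\bar U_l$ for $l=1,\dots,4$. For $l=2,3,4$, the row and column spaces of $\Delta[V_l]$ are the column spaces of $H_l$ and $D_l$.

The chosen basis equals $\bar U_4S$ for some invertible $S$. Hence $\hat U_4=U_4S$ and $a^\top=\mathbf 1^\top S$. The rank $3N$ condition makes each decomposition in Step 1 unique, so (4) gives in turn

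$$\hat U_{l-1}=U_{l-1}S,\qquad \hat H_l=H_lS,\qquad Y_l=D_l\Gamma_lS.$$

The last two equations of Step 1 then have the unique solutions

$$\hat D_l=D_lS^{-\top},\qquad F_l=S^\top\Gamma_lS.$$

For any known invertible $\Xi$, the attacker can replace $S$ by $S\Xi$ in all these quantities.

**Step 2.** The equation $T^\top F_l=F_lT$ is equivalent to the equation in (R3) for $STS^{-1}$. Thus

$$T=S^{-1}\Big(\sum_k\alpha_k\Pi_k\Big)S.$$

The $\alpha_k$ are distinct almost surely. The eigenspaces of $T$ are then the images under $S^{-1}$ of the clients' coordinate spaces. After the change of basis, $S$ is block diagonal by client.

**Step 3.** Restrict to one client. Let $\Gamma_=$ be the part of $H_2^\top H_2$ that pairs visits in the same batch. It is positive definite and block diagonal by batch, and

$$Q=S^\top\Gamma_=S,\qquad J=S^{-1}\Gamma_=^{-1}\Gamma_2S.$$

Suppose the last nonzero block of a vector is at step $t$. Its image under $\Gamma_=^{-1}\Gamma_2$ is zero if $t=0$. Otherwise, by (R2), the image has its last nonzero block at step $t-1$.

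It follows that $S\ker J^t$ is the coordinate space of the first $t$ batches. The $Q$-orthogonal complements therefore give the individual batches, in order. After this change of basis, $S$ is block diagonal by batch.

**Step 4.** The step on batch $\beta$ subtracts $\hat D_{l,\beta}\hat H_{l,\beta}^\top$ from $V_l$ and $\hat C_{l,\beta}(\bar U_{l-1}S)_\beta^\top$ from $W_l$, since the factors of $S$ cancel. Equations (1) and (2) also give

$$
\hat U_{l,\beta}-\hat U_{l-1,\beta}=V_l^\beta\hat H_{l,\beta},\qquad
\hat D_{l-1,\beta}-\hat D_{l,\beta}=(W_l^\beta)^{\circ\top}\hat C_{l,\beta}.
$$

By (R1), two operations are available.

- For $l\le L-1$, the matrix $\hat D_l$ determines $\hat H_l$ through $\Delta[V_l]$. This gives every local value of $V_l$ and the difference $\hat U_l-\hat U_{l-1}$.
- For $l\ge2$, the matrix $\hat U_{l-1}$ and the row $a^\top$ determine $\hat C_l$ through $\Delta[W_l]$. This gives every local value of $W_l$ and the difference $\hat D_{l-1}-\hat D_l$.

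Starting from $\hat U_2$ and $\hat D_2$, alternate these operations downward and upward through the blocks. We obtain $\hat U_0,\dots,\hat U_{L-1}$, $\hat D_1,\dots,\hat D_L$ and all the weights listed in Theorem 1.

**Step 5.** If $B=1$, then $S=\operatorname{diag}(a)$ is known.

For tanh and the logistic sigmoid, $\sigma'=\varphi(\sigma)$ with $\varphi(h)=1-h^2$ and $\varphi(h)=h-h^2$, respectively. Restrict to one batch and to block $2$. The attacker knows $\hat H_{2,\beta}$, $\hat C_{2,\beta}$ and $\hat G_{2,\beta}=(V_2^\beta)^\top\hat D_{2,\beta}$. Their $j$-th rows, written as column vectors, satisfy

$$
\hat c_j=\Phi(\hat h_j)\,\hat g_j,\qquad
\Phi(v)=S^{-1}\operatorname{diag}\!\big(\varphi(S^{-\top}v)\big)S.
$$

Every coordinate of $\Phi(h)g$ belongs to $\mathcal P$. This space is invariant under invertible linear changes of $h$ and of $g$. By (R4), linear interpolation on the $m$ rows determines $\Phi$.

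For random $v$, the eigenvalues of $\Phi(v)$ are almost surely distinct. Its eigenvectors are the columns of $S^{-1}$ up to scale, and $a^\top S^{-1}=\mathbf 1^\top$ fixes the scales. We may now take $S=I$.

**Step 6.** Process each client's batches in order, starting from the known $W_1$. Given $W_1^\beta$, $V_1^\beta$, $u_0$ and $\delta_1$, equations (1) and (2) give $z_1$, $c_1$, $\delta_0$ and the next value of $W_1$. This determines $D_0$. The equation $\Delta[P]=D_0\bar X^\top$ then determines $X$, and hence every local value of $P$.

At the other end, $h_L=\sigma(W_L^\beta\bar u_{L-1})$ and $\delta_L$ give every local value of $V_L$, and hence $U_L$. The equation $\Delta[O]=R\bar U_L^\top$ determines $R$ and every local value of $O$.

The label of visit $s$ is the index of the only negative coordinate of $\rho_s$. Its logits are now known, so the first equation of (2) gives $\eta_\beta$.

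Every linear system above has polynomial size. This proves the conclusions of Theorems 1 and 2 under the stated rank conditions. ∎

## Appendix B. The Rank Conditions Hold Almost Everywhere

Each of (R1)–(R4) says that certain matrices have at least a prescribed rank. For (R3), the linear map $T\mapsto(T^\top\Gamma_l-\Gamma_lT)_{l=2,3,4}$ must have rank at least $N^2-K$. The conditions are therefore open. They are unaffected when the backward signals of a batch are multiplied by a nonzero scalar.

For fixed data and rates, all signals are real-analytic functions of $\theta$. A real-analytic function on a Euclidean space is either identically zero or has a zero set of measure zero [15]. Apply this to the sums of squares of the relevant minors. To prove Theorems 1 and 2, it then suffices to find **one** $\theta$ at which the conditions hold.

We first treat a network that is not trained. We then construct a global model whose training is arbitrarily close to that case.

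### B.1. Three lemmas

**Lemma 7.** *Let $\psi$ be real-analytic on $\mathbb R$ and not a polynomial, and let $\pi_1,\dots,\pi_n$ be distinct points of a Euclidean space. Then the functions $(w,b)\mapsto\psi(\langle w,\pi_i\rangle+b)$ are linearly independent. In particular, some $n$ pairs $(w_j,b_j)$ make the matrix $\big(\psi(\langle w_j,\pi_i\rangle+b_j)\big)_{j,i}$ invertible.*

*Proof.* Choose $w_0$ so that the numbers $\xi_i=\langle w_0,\pi_i\rangle$ are distinct. Suppose that $\sum_i\alpha_i\psi(t\xi_i+b)$ vanishes identically. Differentiating $k$ times at $t=0$ gives $\psi^{(k)}(b)\sum_i\alpha_i\xi_i^k=0$. No derivative of $\psi$ vanishes identically, so the Vandermonde determinant gives $\alpha=0$. Hence the vectors of values span $\mathbb R^n$, and some $n$ of them form a basis. ∎

Let $\mathcal T$ be the space of $N\times N$ matrices supported on the pairs $r\prec s$.

**Lemma 8.** *Under Assumption 2, conditions (R2) and (R3) hold for all $(\Gamma_2,\Gamma_3,\Gamma_4)\in\mathcal T^3$ outside the zero set of a nonzero polynomial.*

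*Proof.* One example suffices. Index $B\times B$ blocks by batches. If $\alpha$ is not the last batch of its client, let $\alpha^+$ be the next one. We use matrices whose only nonzero blocks are $A_\alpha$, in the positions $(\alpha,\alpha^+)$:

- for $\Gamma_2$, every $A_\alpha$ is the identity;
- for $\Gamma_3$, the $A_\alpha$ are diagonal, and their diagonal entries are all distinct, within and across blocks;
- for $\Gamma_4$, every $A_\alpha$ is the all-ones matrix.

Condition (R2) holds. Let $T$ solve the equations in (R3). For non-last batches $\alpha$ and $\beta$, the $(\alpha,\beta^+)$ block of each equation reads

$$A_\alpha\,T[\alpha^+,\beta^+]=T[\beta,\alpha]^\top A_\beta.$$

The equation for $\Gamma_2$ gives $T[\alpha^+,\beta^+]=T[\beta,\alpha]^\top$. The equation for $\Gamma_3$ then forces this block to vanish when $\alpha\ne\beta$, and to be diagonal when $\alpha=\beta$. The equation for $\Gamma_4$ makes each diagonal block scalar. Since $T[\alpha^+,\alpha^+]=T[\alpha,\alpha]$, the scalar is constant along each client.

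No batch is both first and last. The only blocks not yet considered therefore pair a first batch $\gamma$ with a last batch $\gamma'$, of the same client or of different clients. Write $\gamma'=\alpha^+$. In the equation for $\Gamma_2$, block $(\alpha,\gamma)$ gives $T[\gamma',\gamma]=0$, and block $(\gamma',\gamma^+)$ gives $T[\gamma,\gamma']=0$. This proves (R3). ∎

**Lemma 9.** *Let Assumptions 2 and 3 hold, and let $L\ge5$, $n\ge3N$ and $m\ge N$. Fix $U_1\in\mathbb R^{n\times N}$ of rank $N$ and nonzero vectors $\rho_1,\dots,\rho_N\in\mathbb R^q$. Pass $U_1$ through blocks $2,\dots,L$, with stream width $n$ and $m$ units per block, without updating any weight. Backpropagate from $\delta_{L,s}=O'^\top\rho_s$, and put $D_0=D_1$. Then some choice of $O'$ and of the block weights satisfies (R1)–(R3), and also (R4) if $m\ge\dim\mathcal P$.*

*Proof.* By analyticity, each rank requirement may be checked at a different choice of weights.

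*(i) Forward signals.* Set $V_2=\dots=V_L=0$. Every $U_l$ equals $U_1$ and so has rank $N$. The matrices $Z_l=W_l\bar U_1$ can be prescribed freely and independently. Each $H_l$ therefore ranges over a set with nonempty interior.

At a matrix $H$ of rank $N$, the differential of $H\mapsto H^\top H$ is onto the symmetric matrices. Hence $(\Gamma_2,\Gamma_3,\Gamma_4)$ ranges over a subset of $\mathcal T^3$ with nonempty interior. Lemma 8 gives (R2) and (R3).

*(ii) Backward signals.* Keep $V_2=\dots=V_{L-1}=0$. Choose $o'$ with $\langle o',\rho_s\rangle\ne0$ for all $s$, and set $O'=o'e_1^\top$ and $V_L=e_1\mathbf 1^\top$. Then

$$C_L=\sigma'(Z_L)\operatorname{diag}\big(\langle o',\rho_s\rangle\big).$$

Since $Z_L$ is free and $\sigma'$ is not constant, we can give $C_L$ rank $N$.

Now add to $W_L^\circ$ a matrix $M$ with $MU_1=0$. This leaves $Z_L$ and $C_L$ unchanged and adds $M^\top C_L$ to $D_{L-1}$. The added matrix can be any matrix whose columns are orthogonal to those of $U_1$. We can thus make $[\,U_1\mid D_{L-1}\,]$ have rank $2N$. At this choice $D_0,\dots,D_{L-1}$ all equal one matrix $D$ of rank $N$.

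*(iii) The remaining requirements.* Start from (ii) and fix $2\le l\le L-1$. The matrix $W_l$, and hence $Z_l$, is still free. Set $V_l=\nu V'$ and let $\nu\to0$. Then $U_{l-1}=U_1$ and $H_l$ do not depend on $\nu$, while

$$D_l\to D,\qquad \nu^{-1}V_lH_l=V'H_l,\qquad \nu^{-1}G_l\to V'^\top D.$$

Choose $H_l$ of rank $N$. Then $V'H_l$ is arbitrary, so $[\,U_1\mid V'H_l\mid D\,]$ can be given rank $3N$.

Alternatively, $V'^\top D$ can be made any matrix. If $\sigma'(Z_l)$ has no zero entry, this lets us give $\sigma'(Z_l)\odot(V'^\top D)$ rank $N$. For $l=2$, it also lets the rows of $(H_2,V'^\top D)$ range independently over an open set. Evaluations at points of an open set span the dual of $\mathcal P$, so (R4) can be met when $m\ge\dim\mathcal P$.

Each of these requirements persists for small $\nu\ne0$. ∎

### B.2. A global model that satisfies the conditions

Two obstacles remain: the given rates need not be small, and a client may repeat an input. We make the model fit the labels with a large margin, which nearly stops training at any fixed rates. We also amplify one stream coordinate so that it keeps moving. This coordinate acts as a clock that distinguishes repeated visits.

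**Construction.** Reserve stream coordinates $1,\dots,4$. Call the other $m-4\ge3N$ coordinates *main*. Choose $v$ so that $\xi_s=\langle v,x_s\rangle$ takes different values on different inputs. Define $\theta^*$ as follows.

- Row $1$ of $P$, denoted $p$, starts at zero. Row $2$ writes $\xi_s$. All other rows are zero.
- One unit of block $1$ has preactivation $u_0[1]+w\,u_0[2]+b$. It writes its output to coordinate $3$ only.
- Another $N$ units of block $1$ read only coordinate $2$ and a bias. They write only to coordinate $4$, where they produce exactly $y_s$. Lemma 7 and Assumption 4 make this possible.
- The remaining units of block $1$, of which there are at least $N$, read coordinates $1,2$ and a bias. They write only to main coordinates.
- Blocks $2,\dots,L$ read and write only main coordinates, and have biases.
- Logit $i$ equals $\omega\,(2i\,u_L[4]-i^2)+f_i$, where $f=\mu\,o\,u_L[3]+\kappa\,O'u_L^{\rm main}$.

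The vector $o$, the scalars $w,b,\mu,\kappa,\omega$ and the unspecified weights will be chosen below. Up to a term independent of $i$, logit $i$ equals $-\omega(i-y_s)^2+f_i$.

Obtain $\theta_\omega$ from $\theta^*$ by rescaling the first stream coordinate. Multiply row $1$ of $P$ and of every $V_l$ by $e^{-\omega/2}$, and multiply column $1$ of every $W_l$ and of $O$ by $e^{\omega/2}$. This change of variables preserves $z_l,h_l,g_l,c_l$ and the main coordinates of $u_l$, $\delta_l$ and $V_lH_l$.

By the chain rule, SGD from $\theta_\omega$ corresponds to SGD from $\theta^*$ with modified rates. The rates of the rescaled rows are multiplied by $e^{\omega}$, those of the rescaled columns by $e^{-\omega}$, and all others are unchanged. We use this second description.

**The limit $\omega\to\infty$.** Hold all other choices fixed. Call a quantity *negligible* if it is $O(\omega^je^{-\omega})$ for some $j$. We show by induction over each client's steps that $p$ converges and that every other weight moves negligibly.

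Assume this before a step. The forward signals and logits then differ negligibly from those of $\theta^*$ with the current $p$. Consequently

$$
e^{\omega}\big(\mathrm{softmax}(O\bar u_L)-e_{y_s}\big)\ \longrightarrow\
\tilde\rho_s=\sum_{i:\,|i-y_s|=1}e^{f_i-f_{y_s}}(e_i-e_{y_s})\ne0. \tag{5}
$$

Multiply all backward signals by $e^\omega$. The results are $O(\omega)$. They differ negligibly from those obtained by backpropagating the same scaled residuals through $\theta^*$ with the current $p$. There are three kinds of weights to check.

- A weight whose rate multiplier is $1$ or $e^{-\omega}$ moves by $O(\omega e^{-\omega})$.
- In $\theta^*$ nothing after block $1$ reads coordinate $1$, so $\delta_l[1]=0$ for $l\ge1$. Row $1$ of each $V_l$ therefore moves negligibly, despite its multiplier $e^\omega$.
- In $\theta^*$ the factor $\omega$ reaches only coordinate $4$, the units that write the label, and $\delta_0[2]$. Thus $e^\omega\delta_0[1]$ converges, and so does the increment of $p$.

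This completes the induction. In the limiting run only $p$ is trained, with the given rates and the residuals (5). The forward signals converge to those of this run. So do the scaled main coordinates of every $\delta_l$, and the scaled $g_l$ and $c_l$ for $l\ge2$.

**Separating repeated visits.** Consider the limiting run with $\kappa=0$. Let $\tau_s=u_{0,s}[1]$ be the clock value at visit $s$. Neither $\tau_s$ nor $\tilde\rho_s$ depends on the weights that read or write main coordinates, or on the incoming weights of the last group of units in block $1$.

Choose $o$ so that, for every label $y$,

$$\chi_y=\Big\langle o,\sum_{i:\,|i-y|=1}(e_i-e_y)\Big\rangle\ne0.$$

Let $\eta_r$ be the rate of the batch containing $r$. Expanding the updates of $p$ at $\mu=0$ gives

$$
\tau_s=-\frac{\mu}{B}\sum_{r\prec s}\eta_r\,\chi_{y_r}\,\sigma'(w\xi_r+b)\,\langle\bar x_r,\bar x_s\rangle+O(\mu^2). \tag{6}
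$$

Suppose distinct visits $s'$ and $s$ have the same input. By Assumption 4 we may take $s'\prec s$. The linear term of $\tau_s-\tau_{s'}$ is the sum in (6) restricted to visits with $r\prec s$ and $r\not\prec s'$. This range includes $r=s'$.

Group its terms by input. The coefficient of $\sigma'(w\xi_s+b)$ in the sum is $\chi_{y_s}\|\bar x_s\|^2$ times a nonempty sum of positive rates, so it is nonzero. By Lemma 7 with $\psi=\sigma'$, the linear term is a nonzero analytic function of $(w,b)$.

Choose $(w,b)$ so that none of these finitely many functions vanishes, and then choose $\mu\ne0$ small. The $N$ points $(\tau_s,\xi_s)$ are now distinct.

**Conclusion.** By Lemma 7, the last group of units in block $1$ can be chosen so that the main rows of $U_1$ have rank $N$. Choose $O'$ and blocks $2,\dots,L$ by Lemma 9, using these rows and the residuals $\tilde\rho_s$.

In the limiting run, the main coordinates of $\delta_l$, and the signals $g_l,c_l$ for $l\ge2$, equal $\kappa$ times continuous functions of $\kappa$. At $\kappa=0$ these functions are the backward signals of Lemma 9, up to the factors $\eta_\beta/B$. The main rows of $D_0$ and $D_1$ agree, because block $1$ reads no main coordinate.

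The required conditions therefore hold on the main rows of the limiting run for some small $\kappa\ne0$. By openness they hold on the main rows of the run from $\theta_\omega$ for large $\omega$. Restoring the four reserved rows cannot lower a rank. This is the required global model, and Theorems 1 and 2 follow. ∎

## Appendix C. Remaining Proofs

**Proof of Corollary 3.** Suppose the current global model has a density. Condition on the selected clients and batches. The new rates are independent of the model, so the relevant theorem applies almost surely by Fubini's theorem.

It remains to show that the next model has a density. The determinant $\det(\partial\theta^+/\partial\theta)$ is real-analytic in $(\theta,\eta)$ and equals $1$ at $\eta=0$. The LRP rates have a joint density. For almost every draw of them, the determinant therefore vanishes only on a null set of $\theta$. Off that set, $\theta\mapsto\theta^+$ is a local diffeomorphism. Preimages of null sets are thus null, and induction over rounds finishes the proof. ∎

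**Proof of Theorem 4.** We first describe the modified Step 5. For one batch in block $2$, the attacker knows $\hat H=HS$ and $\hat Z=W_2^\beta(\bar U_1S)_\beta=ZS$. It solves the following linear equations for a $B\times B$ matrix $M$:

$$\hat h_j^\top M(\hat h_j-\hat z_j)=0,\qquad j=1,\dots,m.$$

For $M'=SMS^\top$ these read $h_j^\top M'(h_j-z_j)=0$, which every diagonal $M'$ satisfies. Let (R4′) be the condition that there are no other solutions. Under (R4′), two random solutions give a matrix $M_1M_2^{-1}$ with distinct eigenvalues, whose eigenvectors are the columns of $S^{-1}$. The row $a^\top$ fixes their scales.

Now fix binary matrices $\Lambda_l$ satisfying the hypotheses, and define a *gated run* by $H_l=\Lambda_l\odot Z_l$ and $C_l=\Lambda_l\odot G_l$. This run is analytic on the whole parameter space. It agrees with the ReLU run whenever the latter has these activation patterns. There are finitely many patterns, so it suffices to find, for each of them, one $\theta$ at which the gated run satisfies the rank conditions.

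Use the construction of Appendix B.2 with $\mu=0$, without the rescaling, and with a different first block. Set $P=0$, $W_1^\circ=0$ and all biases of block $1$ equal to one. Then $H_1=\Lambda_1$. By (a), $V_1$ can write the labels into coordinate $4$ and a matrix of rank $N$ into the main coordinates. As $\omega\to\infty$, every weight moves negligibly. It remains to check the three parts of Lemma 9 for gated blocks.

*Part (i).* Now $H_l$ ranges over all matrices supported on $\Lambda_l$. Number the visits in an order that extends $\prec$. For each $s$, condition (b) lets us assign to the visits $r<s$ distinct units, each active on both $r$ and $s$. For generic $H_l$, the earlier columns are therefore independent when restricted to the active units of $s$.

The differential of $H_l\mapsto(\langle h_r,h_s\rangle)_{r<s}$ is block triangular, and these independences make its diagonal blocks surjective. So $\Gamma_l$ again ranges over a set with nonempty interior.

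*Part (ii).* Here $C_L=\Lambda_L\operatorname{diag}(\langle o',\rho_s\rangle)$, which has rank $N$ by (a).

*Part (iii).* For the blocks $2\le l\le5$ that occur in (R1), condition (b) lets us assign distinct active units to the $N$ visits. Some matrix supported on $\Lambda_l$ thus has rank $N$. This is all that the arguments for $H_l$ and $C_l$ require.

Finally, assume (c). Assign to each ordered pair $r\ne s$ in a batch its own unit $j$, active on $r$ and inactive on $s$. Prescribe $z_j=e_r+e_s$ on that batch. Then $h_j=e_r$ and $h_j-z_j=-e_s$, so the $j$-th equation gives $M'_{rs}=0$. This proves (R4′). ∎

**Proof of Proposition 5.** The model has $md+m+Lm(2m+1)+q(m+1)$ parameters. By hypothesis this is less than $(m+1)d\le Nd$. The map from the $N$ inputs to the aggregate is analytic. Its differential therefore attains its maximal rank on an open set of full measure, and that rank is less than $Nd$. By the constant rank theorem, the fiber through each point of this set is locally a manifold of positive dimension. ∎

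**Proof of Proposition 6.** Implement the algorithm with four replacements.

- Replace each row space, column space and kernel by the singular subspace of the known dimension.
- Solve each uniquely solvable linear system by least squares.
- Obtain bases and random elements of a subspace by projecting Gaussian vectors drawn in advance.
- Replace each eigenspace by the invariant subspace of its eigenvalue cluster. Form the known number of clusters by splitting at the largest gaps between real parts.

By Appendix A, at the exact aggregate each operation almost surely has a nonzero spectral gap or a coefficient matrix of full column rank. Each is therefore continuously differentiable near its exact input. A finite composition of such maps is locally Lipschitz. ∎
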